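# Optimal Reinforcement Learning with Heavy-Tailed Rewards When the Tails Are Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for average-reward reinforcement learning with heavy-tailed rewards have required a known bound $v$ on a moment of known order $1+\epsilon$, and they do not match the lower bounds. We propose Agnostic-UCRL, which is told nothing about the tails, the diameter $D$, or the range $R$ of the mean rewards. For any threshold $B>0$, and for all $(\epsilon,v)$ at once, its regret is
$$O\big(R\sqrt{DSATL}+SALB+Tv/B^{\epsilon}\big),\qquad L=\log(e/\delta),$$
with probability $1-\delta$, plus a term polylogarithmic in $T$. We also show that every algorithm obeys a lower bound of this form, with a single $B$ for all $(\epsilon,v)$. For long horizons, this determines up to a universal constant which worst-case guarantees can be achieved together across tail classes. It also determines the minimax regret when the tails are known.

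## 1 Introduction

Rewards derived from prices, delays or physical measurements are often dominated by rare large values and may have infinite variance. Bubeck et al. (2013) studied bandits whose rewards have only a finite $(1+\epsilon)$-th moment. Zhuang and Sui (2021) brought this model to Markov decision processes (MDPs). Their main theorem bounds the regret of Heavy-UCRL2 in a communicating MDP, with probability $1-\delta$, by
$$O\Big(RDS\sqrt{AT\log(T/\delta)}+v^{\frac1{1+\epsilon}}\iota^{\frac{\epsilon}{1+\epsilon}}(SAT)^{\frac1{1+\epsilon}}\Big),\qquad \iota=\log\frac{2SAT}{\delta}.\tag{1}$$
To our knowledge this is still the best published bound for the setting. Neither term is tight. The algorithm also needs $\epsilon$ and $v$, and its authors identify the need for $\epsilon$ as a drawback.

For bounded rewards, the $DS\sqrt{AT}$ rate of Jaksch et al. (2010) has been reduced to the minimax rate, up to logarithms, by Zhang and Ji (2019), Boone and Zhang (2024) and Zamir et al. (2026a). Zamir et al. (2026b) address the logarithmic gap for episodic MDPs with known rewards. Later work on heavy-tailed MDPs, such as Huang et al. (2023) and Chen et al. (2026), is also episodic.

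Unknown tails are best understood in bandits. With known moments, the minimax rate is attainable without logarithms (Wei and Srivastava, 2021). With unknown moments it is not attainable (Genalti et al., 2024). Genalti and Metelli (2026) characterize the resulting trade-off between distribution-dependent and distribution-free regret, as Hadiji and Stoltz (2023) did for an unknown range. Huang et al. (2022) obtain the rate $T^{1-\epsilon/2}$ with an untuned bandit algorithm.

The algorithm closest to ours is that of Lee and Oh (2025), for episodic MDPs with bounded rewards. We borrow their bonus, which is inversely proportional to the visit count, and their idea that approximate optimism suffices. Summing this bonus costs a logarithm in their analysis.

**Our Contribution.** We prove a regret bound that assumes only integrable rewards and requires no knowledge of their tails (Theorem 1). When $\epsilon$ and $v$ are known, it reduces both terms of (1) to their exact order (Corollary 1). When they are unknown, our lower bound shows that for long horizons every algorithm is matched, up to a constant and on all tail classes at once, by ours with a suitable threshold (Theorem 2 and Corollary 2). The main new step is to sum the inverse-count bonus without losing a logarithm.

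## 2 Problem Statement

The MDP has $S\ge2$ states and $A$ actions. Playing a pair $x=(s,a)$ produces a reward and a next state from a fixed joint law. The next state has law $P_x$. The reward is $\bar r_x+X_x$, where the noise $X_x$ is integrable and centered. We write $R=\max_x\bar r_x-\min_x\bar r_x$.

We assume a finite diameter $D$, defined as the maximum over $s\ne s'$ of the least expected time needed to reach $s'$ from $s$. Let $\rho^*$ be the optimal average reward and $x_t=(s_t,a_t)$ the pair played at time $t$. As in Zhuang and Sui (2021, Section 2), the regret is
$$\Delta(T)=\sum_{t=1}^T(\rho^*-\bar r_{x_t})\le RT .$$

We measure the tails by
$$\omega(B)=\max_x\mathbb E\min\{|X_x|,\;X_x^2/B\}.$$
Integrability gives $\omega(B)\to0$ as $B\to\infty$, and $\omega(\kappa B)\le\omega(B)/\kappa$ for $0<\kappa\le1$. The usual heavy-tail assumption is
$$\mathbb E|X_x|^{1+\epsilon}\le v\ \text{ for all }x,\qquad \epsilon\in(0,1].\tag{2}$$
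It implies $\omega(B)\le v/B^\epsilon$.

## 3 Algorithms

Heavy-UCRL2 plans in the most favorable MDP of a confidence region whose width is computed from $\epsilon$ and $v$. Without these parameters no such region is available. Our algorithm instead plans in the empirical MDP, with a bonus that is not calibrated to any moment bound.

**Notation.** Let $K=SA$, $L=\log(e/\delta)$ and $\iota=\log(2KT/\delta)$, so that $1\le L\le\iota$. The empirical law of the first $n$ next states of $x$ is $\hat P_{x,n}$. We write $n_x$ for the current number of samples of $x$, rounded down to a power of two. The constant $c_0$ is universal and sufficiently large.

### 3.1 Heavy-tailed Mean Estimation

We use two classical estimators of the mean of $r_1,\dots,r_n$.

- **Huber estimator with threshold $B$** (Huber, 1964). This is any root $z$ of $\sum_j\psi((r_j-z)/B)=0$, where $\psi$ clips its argument to $[-1,1]$.
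- **Median-of-means.** This is the median of the averages of $k=\lceil2\iota\rceil$ disjoint groups of $\lfloor n/k\rfloor$ samples.

### 3.2 Agnostic-UCRL

**Algorithm 1** (Agnostic-UCRL). Input: $T$, $\delta\in(0,1)$ and $B>0$.

1. Let $n_1$ be the least power of two with $n_1\ge c_0S\iota^2$.
2. *Warm-up.* For $d=1,2,4,\dots$, put $n=dn_1$ and call a pair *short* if it has fewer than $n$ samples.
   - For at most $200dKn$ steps, and while a short pair exists, play a short action if the current state has one. Otherwise follow a policy that minimizes the expected time, under $(\hat P_{x,n})_x$, to reach a state with a short action.
   - Leave the loop if no pair is short and $(\hat P_{x,n})_x$ has diameter at most $3d$.
3. Put $n_0=dn_1$. Let $\hat R$ be the range, over all pairs, of the median-of-means of the first $n_0$ rewards. Set
$$\Gamma=c_0\Big[BL+\hat R\big(\sqrt{dTL/K}+dS\iota^2\big)\Big].$$
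4. *Stages.* For $i=0,\dots,I=\lceil\log_2\iota\rceil$, put $\kappa_i=2^{i-I}$ and $\Gamma_i=\kappa_i\Gamma$. Stage $i$ lasts $t_i=\lceil\kappa_i^2T\rceil$ steps. At its start, and whenever some $n_x$ changes, begin a new *episode*:
   - Let $\hat r_x$ be the Huber estimate with threshold $\kappa_iB$ from the first $n_x$ rewards of $x$.
   - Find $(\rho,h)$ solving the following equation, and play its maximizing actions:
$$\rho+h(s)=\max_{x=(s,a)}\Big\{\hat r_x+\frac{\Gamma_i}{n_x}+\hat P_{x,n_x}h\Big\}.\tag{3}$$

All samples are kept, and the run ends after $T$ steps in total. If a planning problem has no solution, the algorithm acts arbitrarily. Each planning problem is a finite MDP and can be solved in polynomial time.

**Comparison with Heavy-UCRL2.** The bonus $\Gamma_i/n_x$ need not dominate the estimation error, so the plan may underestimate $\rho^*$. The analysis controls this shortfall through $\omega(B)$, which the algorithm never needs to know. The factors $\kappa_i$ make the bonus grow over time, and this growth is what removes the logarithm.

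## 4 Theoretical Results

We state the results here and prove them in the appendix. The letters $c$ and $C$ denote positive universal constants.

### 4.1 Agnostic-UCRL results

**Regret bound for unknown tails.** Our main result holds for every MDP of Section 2 and every initial state.

**Theorem 1.** *Let*
$$G=R\sqrt{DSATL}+SALB+T\omega(B)+RD^2S^2A\iota^3 .$$
*For every $T'\le T$, Agnostic-UCRL satisfies $\mathbb E(\Delta(T')-CG)_+\le\delta CG$. Consequently $\Delta(T')\le2CG$ with probability at least $1-\delta$, and $\mathbb E\Delta(T')\le2CG$.*

For example, the choice $B=\sqrt{T/(SAL)}$ uses no information about the MDP. It gives regret $o(T)$ whenever the rewards are integrable. For every $(\epsilon,v)$ satisfying (2), its leading terms are
$$(1+R\sqrt D)\sqrt{SATL}+v\,(SAL)^{\epsilon/2}\,T^{1-\epsilon/2}.$$

**Minimax regret bound.** With the inputs of Heavy-UCRL2 we can tune $B$.

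**Corollary 1.** *Suppose that (2) holds with known $\epsilon$ and $v>0$. Restart Agnostic-UCRL with horizons $N=1,2,4,\dots$ and thresholds $B=(vN/(SAL))^{1/(1+\epsilon)}$. For every $T$, with probability at least $1-\delta$ and also in expectation,*
$$\Delta(T)\le C\Big(R\sqrt{DSATL}+v^{\frac1{1+\epsilon}}(SAL)^{\frac{\epsilon}{1+\epsilon}}T^{\frac1{1+\epsilon}}+RD^2S^2A\iota^4\Big).$$

Compared with (1), the first term gains a factor $\sqrt{DS}$ and the second a factor $(SA)^{(1-\epsilon)/(1+\epsilon)}$. Neither contains a logarithm of $S$, $A$ or $T$. Since $\Delta(T)\le RT$, the third term can be replaced by $RDS\sqrt{AT}\,\iota^2$. So even at short horizons the bound exceeds (1) by at most logarithmic factors.

### 4.2 Lower bound

Fix $S,A,D,T,\delta$ and $R>0$. Let $\mathcal M(\epsilon,v)$ be the class of MDPs that satisfy (2), have diameter at most $D$, and have mean rewards in $[0,R]$. For an algorithm $\mathfrak A$, let $\Delta_{\mathfrak A}(\epsilon,v)$ be the least $z$ such that $\mathbb P(\Delta(T)>z)\le\delta$ throughout this class. Let $\Delta^0_{\mathfrak A}$ be the same quantity for noiseless rewards ($v=0$).

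**Theorem 2.** *Let $A\ge3$, $D\ge12\lceil\log_AS\rceil$ and $\delta\le1/64$. For any algorithm $\mathfrak A$, put $B=R+\Delta^0_{\mathfrak A}/(SAL)$. Then, for all $\epsilon\in(0,1]$ and $v>0$,*
$$\Delta_{\mathfrak A}(\epsilon,v)\ge c\min\Big\{RT,\;R\sqrt{DSATL}+SALB+Tv/B^\epsilon\Big\}.$$

Intuitively, small regret on noiseless problems limits how often an unpromising action can be tried. A rare reward of order $B$ can then go unseen. In particular, an algorithm with $O(\sqrt T)$ regret on noiseless problems cannot improve on the exponent $1-\epsilon/2$ above.

**Corollary 2.** *Assume in addition that $T\ge D^3S^3A\iota^6$. For every algorithm $\mathfrak A$ there is a threshold $B$ such that*
$$\Delta_{\text{Agnostic-UCRL}}(\epsilon,v)\le C\,\Delta_{\mathfrak A}(\epsilon,v)\quad\text{for all }\epsilon\in(0,1],\ v>0 .$$
*Moreover, $\inf_{\mathfrak A}\Delta_{\mathfrak A}(\epsilon,v)$ is within universal constant factors of*
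$$\min\Big\{RT,\;R\sqrt{DSATL}+v^{\frac1{1+\epsilon}}(SAL)^{\frac{\epsilon}{1+\epsilon}}T^{\frac1{1+\epsilon}}\Big\}.$$

## 5 Conclusion & Discussion

For long horizons, a single threshold describes the worst-case guarantees that can be achieved together under heavy-tailed rewards. Knowledge of the tails is useful only for choosing that threshold.

The results have limits. Optimality is proved only for $T\ge D^3S^3A\iota^6$, and we do not claim that the additive term is optimal. We need a finite diameter, whereas the bounded-reward results of Boone and Zhang (2024) and Zamir et al. (2026a) cover weakly communicating MDPs and scale with the bias span. The constants are large, and we report no experiments.

## A Proof of Theorem 1

### A.1 Preliminaries

**Overview of the proof.** We first bound the expected amount by which the estimation errors exceed the bonus. This avoids a union bound in the leading terms, as in the analysis of MOSS (Audibert and Bubeck, 2009). We then bound the regret of a stage by the bonuses collected in it. Finally, we bound these bonuses in terms of the square root of the regret and over-optimism of that stage and the previous one, which closes the argument.

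We write $\lesssim$ for inequality up to a universal constant, $\mathrm{sp}(f)=\max f-\min f$, and $V_x(f)$ for the variance of $f$ under $P_x$. In a formula involving $x$, the letter $s$ denotes its state. The samples of each pair may be regarded as an i.i.d. sequence drawn in advance.

**Standard facts.**

- **(F1)** If $h(s)\ge P_xh-a$ for all $x$, with $a\ge0$, then $\mathrm{sp}(h)\le aD$. This follows by taking a fastest policy to a maximizer of $h$. The optimality equation of a communicating MDP has a solution, and so every solution has span at most the diameter times the range of the rewards.
- **(F2)** (Freedman.) If $Y_t\le1/\lambda$ are martingale differences with conditional variances $\sigma_t^2$, then $\mathbb P\big(\sup_n\sum_{t\le n}(\lambda Y_t-\lambda^2\sigma_t^2)>z\big)\le e^{-z}$.
- **(F3)** (Bennett.) The average of $n$ i.i.d. centered variables, each at most $M$ and of variance at most $V$, is at least $a>0$ with probability at most $(eV/(aM))^{na/M}$.
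- **(F4)** (Method of types.) $\mathbb P(\mathrm{KL}(\hat P_{x,n}\|P_x)>a)\le(n+1)^Se^{-na}$.

Fix a solution $h^*$ of the true optimality equation. Put
$$g_x=\rho^*+h^*(s)-\bar r_x-P_xh^*\ge0,\qquad V_x^*=V_x(h^*).$$
By (F1), $\mathrm{sp}(h^*)\le RD$. A distribution $\mu$ on pairs is *stationary* if $\sum_x\mu_x(P_xf-f(s))=0$ for all $f$.

Call two laws $P,Q$ on states *$\alpha$-close* if $\sum(\sqrt P-\sqrt Q)^2\le\alpha$. This sum is at most $\mathrm{KL}(Q\|P)$. By (F4), with probability at least $1-\delta/T$,
$$\hat P_{x,n}\text{ and }P_x\text{ are }(3S\iota/n)\text{-close for all }x\text{ and all }n\le T.\tag{4}$$

**Lemma 1.** *(a) If $P,Q$ are $\alpha$-close, then $|(Q-P)f|\le2\sqrt{\alpha\,\mathrm{Var}_P(f)}+\alpha\,\mathrm{sp}(f)$ for all $f$.*

*(b) Suppose that two Markov chains have $\alpha$-close rows outside a set $U$. Suppose also that the first reaches $U$ in expected time at most $M$ from every state, and that $\alpha M\le1/20$. Then the second reaches $U$ in expected time at most $3M$.*

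*Proof.* For (a), center $f$ at $Pf$, write $Q-P=2\sqrt P(\sqrt Q-\sqrt P)+(\sqrt Q-\sqrt P)^2$, and apply Cauchy–Schwarz.

For (b), let $u$ be the expected hitting time of the first chain, and let $\varphi=2u-u^2/(2M)\in[0,3M/2]$. Take $s\notin U$, with rows $P$ and $Q$, and put $V=\mathrm{Var}_P(u)$. Since $Pu=u(s)-1$, expanding the square gives $P\varphi-\varphi(s)\le-1-V/(2M)$. Also $\mathrm{Var}_P(\varphi)\le4V$, so (a) gives
$$(Q-P)\varphi\le4\sqrt{\alpha V}+1.5\alpha M\le V/(2M)+9.5\alpha M.$$
Hence $Q\varphi\le\varphi(s)-1/2$, and the expected hitting time of the second chain is at most $2\max\varphi\le3M$. ∎

The next lemma is a form of the total-variance argument (Azar et al., 2017; Lee and Oh, 2025).

**Lemma 2.** *Consider inequalities of the form*
$$y\le z+P_xf-f(s)+\frac{V_x(f)}{8F},\qquad\text{with }y,z\ge0\text{ and }\mathrm{sp}(f)\le F.\tag{5}$$

*(a) If (5) holds for every $x$, with values $y_x,z_x$ and a common $f$, then $\langle\mu,y\rangle\le2\langle\mu,z\rangle$ for every stationary $\mu$.*

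*(b) Suppose that $F$ is known at the start of a stage, and that $f_t$, of span at most $F$, is known before step $t$. With probability at least $1-e^{-2\iota}$, the following holds on every initial segment of the stage. If $(x_t,y_t,z_t,f_t)$ satisfies (5) at each step and $f_t$ changes at most $J$ times, then $\sum y_t\le2\sum z_t+CF(J+\iota)$.*

*Proof.* Shift $f$ into $[0,F]$. Put $\phi=f+f^2/(2F)$ and $\beta=1+f(s)/F\in[1,2]$. Then
$$P_x\phi-\phi(s)\ge\beta(P_xf-f(s))+\frac{V_x(f)}{2F},\qquad V_x(\phi)\le4V_x(f).$$
Multiplying (5) by $\beta$ therefore gives
$$y\le2z+P_x\phi-\phi(s)-\frac{V_x(\phi)}{16F}.$$
Averaging under $\mu$ proves (a).

For (b), (F2) with $\lambda=1/(16F)$ bounds $\sum_t[P_{x_t}\phi_t-\phi_t(s_{t+1})-V_{x_t}(\phi_t)/(16F)]$ by $32F\iota$. The remaining sum $\sum_t[\phi_t(s_{t+1})-\phi_t(s_t)]$ telescopes to at most $1.5F(J+1)$. ∎

We will compare the visit counts with a log-barrier measure, an analogue of inverse gap weighting (Abe and Long, 1999). It appears only in the analysis.

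**Lemma 3.** *For every $\theta>0$ there are a strictly positive stationary $\mu$ and a function $f^\dagger$ such that $\langle\mu,g\rangle\le\theta$, $\mathrm{sp}(f^\dagger)\le D(2R+\theta)$, and*
$$\frac{\theta}{K\mu_x}\le g_x+\theta+P_xf^\dagger-f^\dagger(s)\quad\text{for all }x.\tag{6}$$

*Proof.* The uniformly random policy is irreducible, so a strictly positive stationary distribution exists. Let $\mu$ maximize $(\theta/K)\sum_x\log\mu_x-\langle\mu,g\rangle$ over stationary distributions. It is strictly positive, and the constraints are linear. So there are Lagrange multipliers $\nu$ and $f^\dagger$ with
$$\frac{\theta}{K\mu_x}=g_x+\nu+P_xf^\dagger-f^\dagger(s).$$
Averaging under $\mu$ gives $\theta=\langle\mu,g\rangle+\nu$. Averaging under a stationary distribution of a policy with $g=0$ gives $\nu\ge0$. Hence $\langle\mu,g\rangle\le\theta$ and $\nu\le\theta$, which proves (6).

The left side of (6) is positive, so $h=h^*-f^\dagger$ satisfies $h(s)\ge P_xh-(R+\theta)$. The span bound follows from (F1). ∎

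### A.2 Concentration of rewards and transitions

Call a sequence of errors $(E_n)$ *$(w,b)$-regular* if, for all $n$ and all $u>110w$,
$$\mathbb P(|E_n|>u)\le2\,(110w/u)^{\frac n5\min\{u/b,\,1\}}.$$
This property is preserved when $w$ or $b$ increases.

**Lemma 4.** *The errors of the Huber estimator with threshold $B$ are $(\omega(B),B)$-regular. For $b\ge RD$, the errors $(\hat P_{x,n}-P_x)h^*$ are $(V_x^*/b,b)$-regular.*

*Proof.* The second claim follows from (F3) with $M=b$.

For the first, rescale so that $B=1$, and put $w=\omega(1)$. By symmetry it suffices to treat the upper tail. An error above $u$ implies $\sum_j\psi(X_j-u)\ge0$, where the $X_j$ are the noise variables.

Suppose $u\le1/2$. For real $y$,
$$|\psi(y-u)-(y-u)|\le(|y|-\tfrac12)_+\le\min\{|y|,y^2\}.$$
So $\psi(X-u)$ has mean at most $w-u\le-u/2$. Its variance is at most $\mathbb E(\psi(X-u)-\psi(-u))^2\le\mathbb E\min\{X^2,4\}\le2w$. By (F3) with $M=2$, the probability is at most $(2ew/u)^{nu/4}$.

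Suppose $u>1/2$. Then $X_j\le u/2$ implies $\psi(X_j-u)\le-1/4$, so at least $n/5$ of the $X_j$ must exceed $u/2$. By Markov's inequality each does so with probability at most $8w/u$. The binomial Chernoff bound gives probability at most $(40ew/u)^{n/5}$. ∎

**Lemma 5.** *Let $(E_n)$ be $(w,b)$-regular, and let $\mathcal N$ be a finite set of powers of two, all at least $20\iota$. There are random variables $\xi,Z\ge0$ such that*
$$|E_n|\le300(w+bL/n)+\min\{\xi,\;bZ/n\}\quad\text{for all }n\in\mathcal N,$$
*and*
$$\mathbb E\xi\lesssim\delta w,\qquad\mathbb E[Z^2\mathbf 1_{Z\le10\iota}]\lesssim\delta,\qquad\mathbb P(Z>10\iota)\lesssim e^{-2\iota}.$$

*Proof.* If $w=0$ the errors vanish, so assume $w>0$. Put $u_n=300(w+bL/n)$ and define
$$\xi=\max_n(|E_n|-u_n)_+,\qquad Z=\max_n\frac nb(|E_n|-u_n)_+ .$$
Let $y_n=nw/(bL)$ and $p_n=\min\{1,y_n\}e^{-L-y_n}+e^{-n/10}$. The $y_n$ lie on a geometric progression of ratio $2$, so $\sum_np_n\lesssim\delta$.

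We have $110w/u_n\le e^{-1}\min\{1,y_n\}$. For $u\ge u_n$, the exponent in the definition of regularity is at least $k_n=\min\{60L(1+y_n),n/5\}\ge2$. Integrating the tail,
$$\mathbb E(|E_n|-u_n)_+\le220w\,(110w/u_n)^{k_n-1}\lesssim wp_n.$$
Summing over $n$ bounds $\mathbb E\xi$.

For $0\le z\le10\iota$ we have $z/5\le n/10$, and therefore
$$\mathbb P(|E_n|>u_n+bz/n)\le2\min\{1,y_n\}\,e^{-\min\{60L(1+y_n)+z/5,\;n/5\}}\le2p_ne^{-z/5}.$$
Thus $\mathbb P(Z>z)\lesssim\delta e^{-z/5}$ on this range, which gives both claims about $Z$. ∎

### A.3 Regret from the warm-up

Since $\Delta(T')\le RT$, we may assume that $R>0$ and
$$T\ge C_0D^2S^2A\iota^3,\tag{7}$$
where $C_0$ is a universal constant that is large compared with $c_0$. Put $\theta=G/T$, so that $\omega(B)\le\theta$. Let $\mathcal N$ be the set of powers of two in $[c_0DS\iota^2/9,\,T]$, and let
$$\eta=128\,\theta+64\sqrt{B\theta/(DS\iota)}.$$
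The warm-up follows the exploration scheme of Kearns and Singh (2002), with a doubling guess for the diameter as in Tarbouriech et al. (2021).

**Lemma 6.** *With probability at least $1-C\delta/T$, (4) holds, the warm-up takes $O(D^2S^2A\iota^2)$ steps, $D/9\le d\le2D$, and $|\hat R-R|\le\eta$.*

*Proof.* Under (4), the rows used in round $d$ are $3/(c_0d)$-close to the true rows. If the loop is left in that round, Lemma 1(b) gives $D\le9d$.

Now consider the first round with $d\ge D$, so that $d<2D$. Let $U$ be the set of states with a short action. Suppose that $U$ is nonempty and that the observed rows $\hat P_{x,n}$ satisfy (4). By Lemma 1(b), the empirical model can reach $U$ in expected time at most $3D$. By the same lemma, the empirically fastest policy reaches $U$ in the true model in expected time at most $9D$. So a short action is played within the next $20d$ steps with conditional probability at least $1/2$.

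The round allows $10Kn$ such blocks and needs at most $Kn$ successes. Count a block as a success also if, at its start, no pair is short or an observed row violates (4). Comparison with a binomial variable shows that the round runs out of time while (4) holds with probability at most $e^{-Kn}\le\delta/T$. Otherwise the empirical diameter is at most $3D$ by Lemma 1(b), and the loop is left. The total time is $O(D^2Kn_1)$, which is below $T$ by (7).

For $\hat R$, split the noise according to whether $|X|\le B$, and center both parts. The average of $l$ noise variables then has expected absolute value at most $2\omega(B)+\sqrt{B\omega(B)/l}$. For $n\in\mathcal N$ the groups have size $l\ge DS\iota$, so each group errs by more than $\eta/2$ with probability at most $1/32$. The median of $k$ groups does so with probability at most $2^k32^{-k/2}\le e^{-2\iota}$. Take a union bound over all pairs and all $n\in\mathcal N$, and note that $n_0\in\mathcal N$. ∎

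On this event the warm-up has regret $O(G)$. All later counts $n_x$ lie in $\mathcal N$, so by Lemma 1(b) every empirical MDP in (3) has diameter at most $3D$.

### A.4 Regret within a stage

**Scales.** Define the deterministic quantities
$$\theta_i=\theta/\kappa_i,\qquad b=B+(R-\eta)_+\sqrt{DT/(KL)},\qquad b_i=\kappa_ib+RD.$$
Define also $F_i=2000D(R+\theta_i+\iota\Gamma_i/n_0)$, which is determined when the warm-up ends. We will use
$$\frac1{2\iota}\le\kappa_i\le1,\qquad\kappa_0\le\frac1\iota,\qquad t_i\ge DK\iota,\qquad\kappa_iG\le t_i\theta_i\le2\kappa_iG.$$

**Lemma 7.** *We have $R^2D/b_i\lesssim\theta_i$. On the event of Lemma 6, also*

*(a) $K\Gamma_i\lesssim\kappa_iG$ and $F_iK\iota\lesssim\kappa_iG$;*

*(b) $\kappa_ibL\le3\Gamma_i/c_0$, and $F_iS\iota\le C_1(\Gamma_i/c_0+\theta_in_0)$ with $C_1$ independent of $c_0$.*

*Proof.* If $R\ge2\eta$, then $R^2D/b\le2R\sqrt{DKL/T}\le2\theta$. Otherwise either $R\lesssim\theta$, and we use $b_i\ge RD$, or $R^2D\lesssim B\theta$, and we use $b_i\ge\kappa_iB$. This proves the first claim.

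For (a), use $\hat R\le R+\eta$ and $d\le2D$ to get
$$K\Gamma\lesssim G+\eta\big(\sqrt{DKTL}+KDS\iota^2\big)\lesssim G+T\theta+\sqrt{KLB\cdot T\theta}\lesssim G.$$
The middle step uses $KDS\iota^3\le T$. Up to constants, the three parts of $F_iK\iota$ are $RDK\iota\le G/\iota$, then $\theta_iDK\iota\le t_i\theta_i$, and finally $DK\iota^2\Gamma_i/n_0\le K\Gamma_i$.

For (b), the first inequality follows from $(R-\eta)_+\le\hat R$ and $D\le9d$. The second follows from $R\le\hat R+\eta$ and the four bounds
$$\hat RDS\iota\le\frac{18\Gamma_i}{c_0},\qquad\theta_iDS\iota\le\theta_in_0,\qquad\frac{DS\iota^2\Gamma_i}{n_0}\le\frac{9\Gamma_i}{c_0},$$
$$\eta DS\iota\le\frac{32B}{\iota}+160\,\theta DS\iota^2\le\frac{64\Gamma_i}{c_0}+160\,\theta_in_0.\qquad∎$$

**The good event.** By Lemma 4, the reward errors of $x$ in stage $i$ are $(\theta_i,b_i)$-regular, and the errors $(\hat P_{x,n}-P_x)h^*$ are $(V^*_x/b_i,b_i)$-regular. Apply Lemma 5 to both sequences. Let $\xi_{x,i}$ and $Z_{x,i}$ be the sums of the resulting variables, and put $w_{x,i}=\theta_i+V^*_x/b_i$. These definitions do not involve $d$ or $\hat R$.

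Let $\mathcal E$ be the intersection of the following events:

- the event of Lemma 6;
- the events $Z\le10\iota$ for these $2K(I+1)$ sequences;
- the events of Lemma 2(b) for its three uses per stage, in (8), (13) and (14) below.

In those uses, a function that is undefined or has too large a span is replaced by zero. As shown below, this never occurs on the first two events. We have $\mathbb P(\mathcal E^c)\lesssim\delta/T$. All pathwise statements from now on hold on $\mathcal E$, and all sums over time stop at $T'$.

**Variances.** Since $g_x\ge0$, inequality (5) holds with $f=-h^*$, $F=RD$, $z=R$ and $y=V_x^*/(8RD)$. Lemma 2 gives
$$\langle\mu,V^*\rangle\le16R^2D\ \text{ for stationary }\mu,\qquad\sum_{t\in\text{stage }i}V^*_{x_t}\lesssim R^2Dt_i.\tag{8}$$
By Lemma 7 it follows that $\langle\mu,w_{\cdot,i}\rangle\lesssim\theta_i$ and $\sum_{t\in\text{stage }i}w_{x_t,i}\lesssim\kappa_iG$.

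Let $\mu^i$ be the measure given by Lemma 3 for $\theta_i$, and put
$$Y_i=\frac{\langle\mu^i,\xi_{\cdot,i}\rangle}{\theta_i}+\frac1K\sum_xZ_{x,i}^2,\qquad Q_i=\kappa_iG\,(1+Y_i).$$
Because $\mu^i$ is deterministic, Lemma 5 gives
$$\mathbb E[Y_i\mathbf 1_{\mathcal E}]\lesssim\delta.\tag{9}$$

**One episode.** Let $(\rho,h)$ solve (3) in an episode of stage $i$. Write $\hat P_x=\hat P_{x,n_x}$ and $f=h-h^*$. By Lemma 5 and $b_i\le\Gamma_i+RD$,
$$|\hat r_x-\bar r_x|\le310\,(R+\theta_i+\iota\Gamma_i/n_0).$$
The empirical diameter is at most $3D$, so (F1) gives $\mathrm{sp}(f)\le F_i$. Lemma 1(a) then gives
$$|(\hat P_x-P_x)f|\le\frac{V_x(f)}{8F_i}+\frac{27F_iS\iota}{n_x}.$$

Let $E_x=\hat r_x-\bar r_x+(\hat P_x-P_x)h$. Add the two bounds of Lemma 5 to the last display. The part $RD$ of $b_i$ contributes at most $620RD\iota/n_x\le F_iS\iota/n_x$. By Lemma 7(b), for $c_0$ large enough,
$$\frac{600\kappa_ibL+28F_iS\iota}{n_x}\le\frac{\Gamma_i}{2n_x}+C\theta_i.$$
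We obtain
$$|E_x|\le\frac{\Gamma_i}{2n_x}+Cw_{x,i}+\frac{V_x(f)}{8F_i}+\min\Big\{\xi_{x,i},\frac{\Gamma_iZ_{x,i}}{n_x}\Big\}.\tag{10}$$
By the definition of $g_x$, equation (3) says that
$$\frac{\Gamma_i}{n_x}+E_x+P_xf-f(s)\le g_x+\rho-\rho^*\quad\text{for all }x,\tag{11}$$
with equality for the pairs that are played.

**Approximate optimism.** By (10) and (11), inequality (5) holds for every $x$ with the function $-f$ and
$$y_x=\frac{\Gamma_i}{2n_x}+(\rho^*-\rho)_+,\qquad z_x=g_x+Cw_{x,i}+\xi_{x,i}+(\rho-\rho^*)_+.$$
Lemma 2(a) with $\mu^i$ gives
$$\frac{\Gamma_i}2\sum_x\frac{\mu^i_x}{n_x}+(\rho^*-\rho)_+\le2(\rho-\rho^*)_++\frac{CQ_i}{t_i}.\tag{12}$$
In particular, $(\rho^*-\rho)_+\lesssim Q_i/t_i$ in every episode of the stage.

**Summing over the stage.** Let $\rho_t$ be the planned gain at time $t$, and let $n(t)$ be the value of $n_{x_t}$ at that time. Define
$$W_i=\sum_{t\in\text{stage }i}\big[g_{x_t}+(\rho_t-\rho^*)_+\big],\qquad U_i=\Gamma_i\sum_{t\in\text{stage }i}\frac{1+Z_{x_t,i}}{n(t)}.$$
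By (10) and the equality case of (11), the pairs played satisfy (5) with the function $f$ and
$$y=g_x+(\rho-\rho^*)_+,\qquad z=(\rho^*-\rho)_++Cw_{x,i}+\frac{2\Gamma_i(1+Z_{x,i})}{n_x}.$$
The stage has $O(K\iota)$ episodes. Lemmas 2(b) and 7(a) therefore give
$$W_i\lesssim Q_i+U_i.\tag{13}$$

### A.5 Summing the bonuses

Each value $n$ of $n_x$ is in force for at most $n$ visits to $x$. So the sum of $1/n(t)$ over the visits to $x$ is at most the number of values used. For stage $0$ the crude bound $O(\iota)$ on this number is enough, and gives
$$U_0\lesssim\iota Q_0\le G(1+Y_0).$$

Let $i\ge1$ be a stage that has begun, so that stage $i-1$ is complete. Let $N_x$ be the number of visits to $x$ in stage $i$, and put $m_x=t_i\mu_x^{i-1}$.

**The new counts are not much above $m$.** Apply Lemma 2(b) along stage $i$ to (6), with parameter $\theta_{i-1}=2\theta_i$ and $F=F_i$. This gives
$$\frac{\theta_{i-1}}K\sum_x\frac{N_x}{\mu_x^{i-1}}\lesssim W_i+Q_i.$$
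Since $K\Gamma_i\lesssim t_i\theta_i$, we conclude that
$$\Gamma_i\sum_x\frac{N_x}{m_x}\lesssim W_i+Q_i.\tag{14}$$

**The old counts are not much below $m$.** Some episode of stage $i-1$ has $(\rho-\rho^*)_+\le W_{i-1}/t_{i-1}$. Let $n_x^\circ$ be the rounded counts in that episode. Apply (12) to it, and use $\Gamma_i=2\Gamma_{i-1}$ and $t_i\le4t_{i-1}$. We get
$$\Gamma_i\sum_x\frac{m_x}{n^\circ_x}\lesssim W_{i-1}+Q_{i-1}.\tag{15}$$

**Combining the two bounds.** At the start of stage $i$ we have $n_x\ge n_x^\circ$. Hence the number of values of $n_x$ used during the stage is at most
$$2+\log_2\Big(1+\frac{N_x}{n_x^\circ}\Big)\lesssim1+\sqrt{\frac{N_x}{m_x}}+\sqrt{\frac{m_x}{n_x^\circ}}.$$
Here we used $1+yz\le(1+y)(1+z)$ and $\log(1+y)\le\sqrt y$. By Lemma 7(a), $\Gamma_i\sum_x(1+Z_{x,i})^2\lesssim Q_i$. Cauchy–Schwarz, (14) and (15) now yield
$$U_i\lesssim Q_i+\sqrt{Q_i\,(W_i+W_{i-1}+Q_i+Q_{i-1})}.$$

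Put $W=\sum_iW_i$ and $Q=G(1+Y_0)+\sum_iQ_i$. Sum (13) over the stages and apply Cauchy–Schwarz again. This gives $W\lesssim Q+\sqrt{Q(W+Q)}$. Since $\sum_i\kappa_i\le2$, it follows that
$$W\lesssim Q\lesssim G\Big(1+Y_0+\sum_i\kappa_iY_i\Big).\tag{16}$$

### A.6 Computing total regret

We have $\rho^*-\bar r_x=g_x+P_xh^*-h^*(s)$. So the regret after the warm-up is at most
$$W+RD+\sum_t\big(P_{x_t}h^*-h^*(s_{t+1})\big).$$
Apply (F2) with $\lambda=\sqrt{L/(R^2DT)}\le1/(RD)$. The last sum is at most $\lambda\sum_tV^*_{x_t}+Z'/\lambda$, where $\mathbb P(Z'>z)\le e^{-z}$. By (8), this is at most $CG(1+(Z'-L)_+)$.

Adding the warm-up and using (16), we find that on $\mathcal E$
$$\Delta(T')\le CG(1+Y),\qquad Y=Y_0+\sum_i\kappa_iY_i+(Z'-L)_+.$$
By (9) and $\mathbb E(Z'-L)_+\le\delta$, we have $\mathbb E[Y\mathbf 1_{\mathcal E}]\lesssim\delta$. Therefore
$$\mathbb E(\Delta(T')-CG)_+\le CG\,\mathbb E[Y\mathbf 1_{\mathcal E}]+RT\,\mathbb P(\mathcal E^c)\lesssim\delta G.$$
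Enlarging $C$ proves the first claim of Theorem 1. The bound in expectation is immediate, and the bound in probability follows from Markov's inequality. ∎

## B Proof of Corollary 1

The run with horizon $N$ starts at time $N$, so only runs with $N\le T$ contribute. Let $G_N$ be the quantity of Theorem 1 for that run. With the stated threshold,
$$N\omega(B)\le Nv/B^\epsilon=KLB=v^{\frac1{1+\epsilon}}(KL)^{\frac\epsilon{1+\epsilon}}N^{\frac1{1+\epsilon}}.$$
Apply Theorem 1 to each run, conditionally on its initial state. The positive part is subadditive, so
$$\mathbb E\Big(\Delta(T)-C\sum_NG_N\Big)_+\le\delta C\sum_NG_N.$$
The leading terms of the $G_N$ are bounded by geometric series of ratio at least $\sqrt2$. The additive term is counted $O(\iota)$ times. Both claims follow as in Theorem 1. ∎

## C Proof of Theorem 2

The first construction adapts that of Jaksch et al. (2010). The second uses a rare large reward, as do Bubeck et al. (2013), Hadiji and Stoltz (2023) and Genalti et al. (2024).

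Both use the following graph on states $0,\dots,N-1$, where $N\le S$ and the initial state is $0$. Put $k=\lceil A/2\rceil$. The *moves* $a=0,\dots,k-1$ send $j$ to $kj+a \bmod N$. The other $\lfloor A/2\rfloor$ actions are self-loops, and we call these pairs *arms*. Since $k^2\ge A$, any state can be reached from any other in $l=2\lceil\log_AS\rceil\le D/6$ moves.

Note that $\frac14e^{-L/2}>\delta$ when $\delta\le1/64$.

**Transitions.** Take $N=S-1$ and add a *top* state. Every action in the top state pays $R$, and all other rewards are zero. Put $q=3/D\le1/4$.

In the MDP $M_0$, every action in the graph leads to the top with probability $q$ and otherwise has its usual effect. The top leads to state $0$ with probability $q$ and otherwise to itself. The MDP $M_x$ raises the probability of reaching the top from the arm $x$ to $q+\lambda$, where
$$\lambda=\min\Big\{q,\sqrt{qKL/(48T)}\Big\}.$$

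A path of at most $l$ moves is completed without interruption with probability at least $1-ql\ge1/2$. So travel within the graph takes expected time at most $2l+1/q\le2/q$, and the diameter is at most $3/q=D$.

In $M_x$, consider the policy that walks to the arm $x$ and repeats it. Its stays at the top have mean $1/q$, and its stays in the graph have mean at most $(1-\lambda/(4q))/q$. Hence
$$\rho^*\ge R\Big(\frac12+\frac{\lambda}{16q}\Big).$$

Let $E$ be the event that at most $T/2$ steps are spent at the top. In $M_0$, whatever the algorithm does, the indicator of the top starts at zero and is resampled uniformly with probability $2q$ at each step. By symmetry, $\mathbb P_0(E)\ge1/2$.

There are at least $K/6$ arms, so some arm $x$ is played at most $6T/K$ times in expectation under $M_0$. By the chain rule,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_x)\le\frac{6T}K\cdot\frac{2\lambda^2}q\le\frac L4.$$
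The data processing inequality gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_x)\ge\frac12\log(1/\mathbb P_x(E))-\log2$. Therefore $\mathbb P_x(E)\ge\frac14e^{-L/2}>\delta$. On $E$, the regret in $M_x$ is at least $RT\lambda/(16q)$. These MDPs have noiseless rewards, so
$$\Delta_{\mathfrak A}(\epsilon,v)\ge\Delta^0_{\mathfrak A}\gtrsim\min\{RT,R\sqrt{DKTL}\}.\tag{17}$$

**Rewards.** Take the deterministic graph with $N=S$, and put
$$\gamma=\min\{R/2,\;v/(800B^\epsilon)\}.$$
In the MDP $M$, one arm pays $\gamma$ and all other pairs pay zero. Let $E'$ be the event that the other pairs are played at most $\Delta^0_{\mathfrak A}/\gamma$ times in total. Since $M$ is noiseless, $\mathbb P_M(E')\ge1/2$.

There are at least $K/6$ other arms, and $\Delta^0_{\mathfrak A}\le KLB$. So one of them, say $x$, has a visit count $N_x$ with $\mathbb E_M[N_x\mathbf 1_{E'}]\le6LB/\gamma$. By Markov's inequality, the event $E''=E'\cap\{N_x\le24LB/\gamma\}$ has probability at least $1/4$ under $M$.

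Let $M'$ agree with $M$, except that $x$ pays $200B$ with probability $\pi=\gamma/(100B)$ and zero otherwise. Since $B\ge R$, we have $\pi\le1/200$. The mean reward of $x$ is $2\gamma\le R$. Its centered $(1+\epsilon)$-th moment is at most
$$2\pi(200B)^{1+\epsilon}\le800\gamma B^\epsilon\le v.$$
Thus $M'\in\mathcal M(\epsilon,v)$.

A trajectory of $M$ has likelihood ratio $(1-\pi)^{N_x}$ under $M'$. On $E''$ this is at least $e^{-2\pi N_x}\ge e^{-L/2}$, so $\mathbb P_{M'}(E'')>\delta$. On $E''$ the regret in $M'$ is at least $\gamma(T-N_x)\ge\gamma T-\Delta^0_{\mathfrak A}$. Together with $\Delta_{\mathfrak A}(\epsilon,v)\ge\Delta^0_{\mathfrak A}$, this gives
$$\Delta_{\mathfrak A}(\epsilon,v)\ge\gamma T/2\gtrsim\min\{RT,\;Tv/B^\epsilon\}.\tag{18}$$

Finally, $KLB=KLR+\Delta^0_{\mathfrak A}$ and $\min\{RT,KLR\}\le R\sqrt{KTL}$. Hence (17) also gives $\Delta_{\mathfrak A}(\epsilon,v)\gtrsim\min\{RT,KLB\}$. Adding this to (17) and (18) proves the theorem. ∎

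## D Proof of Corollary 2

For $T\ge D^3S^3A\iota^6$ we have $RD^2S^2A\iota^3\le R\sqrt{DKT}$. Theorem 1 and $\Delta(T)\le RT$ then give, for every $B$ and all $(\epsilon,v)$,
$$\Delta_{\text{Agnostic-UCRL}}(\epsilon,v)\lesssim\min\big\{RT,\;R\sqrt{DKTL}+KLB+Tv/B^\epsilon\big\}.$$
Choosing the $B$ of Theorem 2 proves the first claim.

For the second claim, every $B>0$ satisfies
$$KLB+Tv/B^\epsilon\ge(KLB)^{\frac\epsilon{1+\epsilon}}(Tv/B^\epsilon)^{\frac1{1+\epsilon}}=v^{\frac1{1+\epsilon}}(KL)^{\frac\epsilon{1+\epsilon}}T^{\frac1{1+\epsilon}}.$$
With Theorem 2 this gives the lower bound. At $B=(vT/(KL))^{1/(1+\epsilon)}$ the left side equals twice the right side, which gives the upper bound. ∎
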